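# Smoothness thresholds for generic proper efficiency in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every efficient point of a linear vector optimization problem with finitely many constraints is properly efficient. This fails with infinitely many constraints. We show that the failure is exceptional or persistent according to the smoothness of the constraints and the number $p\ge2$ of objectives. Let the coefficient functions be continuous on a compact Hausdorff space ($s=0$), or of class $\mathcal C^s$ on a cube. If $s<p/(p-1)$, the weakly efficient, efficient and properly efficient points of a generic problem coincide. If $s<(p+1)/p$, they are also strongly efficient and, when the feasible set is non-empty and bounded, the efficient set is a locally Lipschitz function of the data. Both exponents are optimal: above each of them, for a suitable number of variables, the corresponding conclusion fails on an open set of problems. For $p/(p-1)\le s<2$ we find the optimal generic bound for the Hausdorff dimension of the set of extreme weights of improper points.

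**Keywords:** Multiple objective programming; Linear vector semi-infinite optimization; Proper efficiency; KKT conditions; Generic properties; Lipschitz stability

## 1 Introduction

We consider the linear vector semi-infinite optimization (VSIO) problem

$$P:\ \text{"min"}\ \ Cx=(c_1'x,\dots,c_p'x)\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,\tag{1}$$

where $x\in\mathbb R^n$, $p\ge2$, the index set $T$ is a compact Hausdorff space, and $t\mapsto(a_t,b_t)$ is continuous. We identify $P$ with the triple $(a,b,C)$ and denote its feasible set by $X$. Inequalities between vectors are understood componentwise.

A point $x\in X$ is *weakly efficient* if no $y\in X$ satisfies $Cy<Cx$. It is *efficient* if $y\in X$ and $Cy\le Cx$ imply $Cy=Cx$, and *strongly efficient* if they imply $y=x$. It is *properly efficient* if it is efficient with bounded trade-offs, in the sense of Geoffrion [6]. The corresponding sets satisfy

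$$X_{pE}\cup X_{sE}\subset X_E\subset X_{wE}.\tag{2}$$

Goberna, Guerra-Vazquez and Todorov [7] characterized these four sets by means of cones. Under a constraint qualification, they also showed that the Karush-Kuhn-Tucker (KKT) condition describes $X_{wE}$ when the weights of the objectives are nonnegative, and $X_{pE}$ when they are positive. So the KKT condition only encloses $X_E$ between two other sets. For finite $T$, Isermann's theorem [10] gives $X_E=X_{pE}$, but [7, Example 2] shows that this equality can fail for polynomial coefficients on $[0,1]$. We ask whether the gaps in (2) are a persistent feature of semi-infinite problems, or can be removed by an arbitrarily small change of the data.

The answer depends on the smoothness $s$ of the coefficient functions. Let $\Pi_0$ be the space of all problems (1) with given $T$, $n$ and $p$. For $s>0$, let $\Pi_s$ be the space of those with $T=[0,1]^d$ and coefficients of class $\mathcal C^s$. A property is *generic* if it holds on a dense $G_\delta$ set. We prove the following.

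1. If $s<p/(p-1)$, then generically $X_{wE}=X_E=X_{pE}$, and this set is described by the KKT condition with positive weights (Corollary 11). This covers continuous and $\mathcal C^1$ data for every $n$ and $p$.
2. If $s<(p+1)/p$, then generically all four sets in (2) coincide. When $X$ is non-empty and bounded, the efficient set is moreover Lipschitz with respect to small uniform perturbations of all the data (Corollary 11).
3. If $p/(p-1)\le s<2$, then generically the extreme weights of the points of $X_{wE}\setminus X_{pE}$ form a set of Hausdorff dimension at most $(s-1)(p-1)-1$ (Theorem 12).
4. None of these three numbers can be improved, already for $T=[0,1]$. The examples have $n=2(p-1)$ for statements 1 and 3, and $n=2p$ for the Lipschitz property in statement 2 (Theorems 15 and 16).

Statement 1 also fails at $s=p=2$. We do not decide it at $s=p/(p-1)$ for $p\ge3$, nor statement 2 at $s=(p+1)/p$.

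The closest earlier results concern scalar problems and the uniform norm. Nürnberger [14] characterized the continuous problems whose solution remains strongly unique under perturbations, by a condition on the number of active constraints. Generic strong uniqueness is studied in [8], and Nürnberger's condition is shown to be equivalent to Lipschitz stability in [1]. Generic properties of scalar conic programs are surveyed in [3]. For vector problems, generic well-posedness and continuity of solution mappings are treated in [5], [15], [16] and [17], and sufficient conditions for the pseudo-Lipschitz property are given in [2]. We know of no earlier generic version of Isermann's theorem for (1), nor of a relation between smoothness and the number of objectives.

Generic results on single scalar problems do not suffice when $p\ge3$. Improper points arise from the boundary of the simplex of weights, which is a $(p-2)$-dimensional family of scalar problems, and every member of this family has to be controlled. Our main tool is a dimension estimate. After a random $\mathcal C^s$ perturbation of $b$, with $1\le s<2$, the cost vectors generated by at most $q$ simultaneously active constraints form a set of dimension at most $q+(s-1)(n-q)$.

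Section 2 fixes the parameter spaces and discusses KKT multipliers. Section 3 introduces a vector form of Nürnberger's condition. The dimension estimate is proved in Section 4, the generic results in Section 5, and their optimality in Section 6.

## 2 Parameter spaces and KKT relations

We denote by $\|\cdot\|$ the Euclidean norm, by $e_i$ the vectors of the canonical basis, by $1_k$ the vector of ones in $\mathbb R^k$, and by $\dim_H$ the Hausdorff dimension. We put $\Delta:=\{\lambda\in\mathbb R^p:\lambda\ge0,\ \sum_i\lambda_i=1\}$.

The space $\Pi_0$ carries the uniform norm $\|\cdot\|_0$, and $\Pi_s$ carries the $\mathcal C^s$ norm. For non-integer $s$, the class $\mathcal C^s$ consists of the functions whose derivatives of order $\lfloor s\rfloor$ are Hölder with exponent $s-\lfloor s\rfloor$. All these are Banach spaces. A Borel set $\mathcal G\subset\Pi_s$ is *prevalent* if there is a random element $P_1$ of $\Pi_s$, with compactly supported law, such that $P+P_1\in\mathcal G$ almost surely for each $P\in\Pi_s$. Prevalent sets are dense [9].

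The *slack function* of $x$ is $u_x(t):=a_t'x-b_t$. For $x\in X$, we denote by $T(x)$ the set of its zeros, and by $A(x)$ the convex cone generated by $0_n$ and $\{a_t:t\in T(x)\}$. The *Slater constraint qualification* (SCQ) holds if $u_{\hat x}>0$ on $T$ for some $\hat x$. We denote by $\Pi_s^*$ the set of problems in $\Pi_s$ which satisfy SCQ and have a bounded feasible set.

The *weights* of $x\in X$ are the elements of the compact convex set

$$\Lambda(x):=\{\lambda\in\Delta:\ \lambda'Cx\le\lambda'Cy\ \text{ for all }y\in X\}.$$

**Lemma 1** ([7, Section 3.4, Proposition 18 and Theorem 23]) *Let $x\in X$. Then $x\in X_{wE}$ if and only if $\Lambda(x)\ne\emptyset$, and $x\in X_{pE}$ if and only if $\Lambda(x)$ contains a positive vector. Under SCQ, $\Lambda(x)=\{\lambda\in\Delta:C'\lambda\in A(x)\}$.*

We measure the gap between weak and proper efficiency by the set

$$W(P):=\bigcup_{x\in X_{wE}\setminus X_{pE}}\{\text{extreme points of }\Lambda(x)\},$$

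which is empty if and only if $X_{wE}=X_{pE}$.

A *KKT relation* at $x\in X$ is an identity

$$\sum_{i=1}^p\lambda_ic_i=\sum_{j=1}^q\mu_ja_{t_j},\qquad\lambda\in\Delta,\quad t_j\in T(x),\quad\mu_j>0,\tag{3}$$

where $q=0$ is allowed. Its *order* is the number of positive $\lambda_i$, and its *length* is the order plus $q$. Its *vectors* are the $-c_i$ with $\lambda_i>0$ together with the $a_{t_j}$. The relation is *basic* if, up to a factor, it is the only linear dependence among its vectors. Thus a basic relation has length at most $n+1$.

If $\hat x$ is a Slater point, multiplying (3) by $\hat x-x$ gives

$$\sum_{j=1}^q\mu_j\,u_{\hat x}(t_j)=\lambda'C(\hat x-x).\tag{4}$$

**Lemma 2** *Let $P$ satisfy SCQ and let $x\in X$.*

*(i) Every KKT relation at $x$ is a convex combination of basic KKT relations at $x$ which use only its vectors.*

*(ii) If there is a basic KKT relation of length $n+1$ at $x$, then $0_n$ is interior to the convex hull of its vectors, and $x\in X_{pE}\cap X_{sE}$.*

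**Proof:** (i) The pairs $(\lambda,\mu)$ with $\lambda\in\Delta$ and $\mu\ge0$ which solve the equation in (3), using only the given vectors, form a polyhedron. It is bounded by (4). If the vectors used by a vertex had two independent dependences, they would have a non-zero one whose $\lambda$-coefficients sum to zero. We could then move from the vertex in two opposite directions. So the vertices are basic.

(ii) The vectors span $\mathbb R^n$ and have a dependence with positive coefficients, which gives the first assertion. In particular,

$$\sum_ic_i=\sum_j\tilde\mu_ja_{t_j}-\sum_i\tilde\lambda_ic_i\quad\text{for some }\tilde\mu\ge0,\ \tilde\lambda\ge0.\tag{5}$$

Hence a multiple of $1_p+\tilde\lambda$ is a positive weight of $x$. Finally, if $y\in X$ and $Cy\le Cx$, then $v'(y-x)\ge0$ for every vector $v$ of the relation, so that $y=x$. $\square$

## 3 The Nürnberger condition of order $k$

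Let $1\le k\le p$. We say that $P$ satisfies the *Nürnberger condition of order $k$* if

$(N_k)$ every KKT relation of order at most $k$, at any feasible point, has length at least $n+1$.

Condition $(N_1)$ is the condition of [14] for each objective separately. We denote by $\mathcal G_k$ the set of problems in $\Pi_0$ which either are inconsistent, or satisfy both SCQ and $(N_k)$.

### 3.1 Proper and strong efficiency

**Proposition 3** *If $P\in\mathcal G_{p-1}$, then $X_{wE}=X_E=X_{pE}$. If $P\in\mathcal G_p$, this set also equals $X_{sE}$.*

**Proof:** Let $P\in\mathcal G_k$ with $k\in\{p-1,p\}$, and let $x\in X_{wE}$. By Lemmas 1 and 2(i), there is a basic KKT relation at $x$. If its order is at most $k$, its length is $n+1$ and Lemma 2(ii) applies. Otherwise $k=p-1$ and its weight is positive, so $x\in X_{pE}$. $\square$

**Example 4** In [7, Example 2], $C$ is the identity of $\mathbb R^2$ and the constraints are $tx_1+(1-t)x_2\ge t-t^2$, $t\in[0,1]$. The point $x=(1,0)$ belongs to $X_E\setminus X_{pE}$, although SCQ holds. Here $T(x)=\{0\}$, and $c_2=a_0$ is a KKT relation of order $1$ and length $2$. So $(N_1)$ fails.

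### 3.2 Stability

For $R\in\mathbb N$, let $\mathcal F_k(R)$ be the set of problems which have a KKT relation of order at most $k$ and length at most $n$, with $\|x\|\le R$ and $\sum_j\mu_j\le R$. Let $\mathcal F_0(R)$ be the set of problems which have a feasible point of norm at most $R$ but no Slater point. Then

$$\Pi_0\setminus\mathcal G_k=\bigcup_{R\in\mathbb N}\big(\mathcal F_0(R)\cup\mathcal F_k(R)\big).\tag{6}$$

**Lemma 5** *The sets $\mathcal F_0(R)$ and $\mathcal F_k(R)$ are closed in $\Pi_0$, so that $\mathcal G_k$ is a $G_\delta$ set. The sets $\Pi_0^*$ and $\mathcal G_k\cap\Pi_0^*$ are open.*

**Proof:** Since SCQ is an open condition, $\mathcal F_0(R)$ is closed. Let $P_m\to P$, and take KKT relations showing that $P_m\in\mathcal F_k(R)$. Along a subsequence, the points, the multipliers and the active coefficient vectors converge. The limits of the latter belong to the compact set $\{(a_t,b_t):t\in T\}$ and are active at the limit point. Deleting zero terms, we obtain a KKT relation of $P$ of no greater order and length. So $P\in\mathcal F_k(R)$.

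Let $P\in\Pi_0^*$. Since $X$ has no recession direction, there is $\delta>0$ such that $\min_ta_t'x\le-\delta\|x\|$ for all $x$. This inequality persists near $P$ with $\delta/2$ in place of $\delta$. Hence the problems near $P$ have uniformly bounded feasible sets, and they have a common Slater point with uniformly positive slack. By (4), a single $R$ bounds all their KKT relations. Near $P$, the complement of $\mathcal G_k$ therefore coincides with $\mathcal F_k(R)$. $\square$

**Proposition 6** *Let $P\in\Pi_0^*$.*

*(i) If $P\in\mathcal G_{p-1}$, there are $\varepsilon>0$ and a neighborhood of $P$ in $\Pi_0$ such that every weakly efficient point of every problem in it has a weight $\lambda\ge\varepsilon1_p$.*

*(ii) If $P\in\mathcal G_p$, there are $\kappa>0$ and a neighborhood of $P$ in $\Pi_0$ on which the Hausdorff distance satisfies*

$$d_H\big(X_E(P_1),X_E(P_2)\big)\le\kappa\,\|P_1-P_2\|_0.\tag{7}$$

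**Proof:** Let $P\in\mathcal G_k$, $P_m\to P$ and $x_m\in X_{wE}(P_m)$. Take a basic KKT relation at each $x_m$. As in Lemma 5, a subsequence converges to a KKT relation of $P$. Suppose that the limit has order at most $k$. By $(N_k)$ and Lemma 2, $0_n$ is interior to the convex hull of its vectors. Consequently,

$(*)$ along the subsequence, the convex hull of the vectors of the $m$-th relation eventually contains a fixed ball centered at $0_n$.

(i) If the statement fails, we can choose $P_m$ and $x_m$ so that $\max_{\lambda\in\Lambda(x_m)}\min_i\lambda_i\to0$. The limit relation then has order at most $p-1$. By $(*)$, equation (5) for $P_m$ can be solved with bounded $\tilde\lambda$. This gives weights of $x_m$ whose components are bounded away from zero, a contradiction.

(ii) For $k=p$, $(*)$ applies to every sequence. So there are $\delta>0$ and a neighborhood $\mathcal U$ of $P$ with the following property. For $P_1=(a^1,b^1,C^1)\in\mathcal U$ and $x\in X_E(P_1)$, the convex hull of the vectors $-c_i^1$ and the active vectors $a^1_t$ contains the ball of radius $\delta$. Therefore

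$$\delta\|y-x\|\le\max\Big\{\max_i\,(c_i^1)'(y-x),\ \max_t\big(b_t^1-(a_t^1)'y\big)\Big\}\quad\text{for all }y\in\mathbb R^n.\tag{8}$$

We may assume that the uniform bounds in the proof of Lemma 5 hold on $\mathcal U$. Let $P_2\in\mathcal U$ have objective matrix $C^2$, and put $r:=\|P_1-P_2\|_0$. The point $x$ violates the constraints of $P_2$ by $O(r)$. Moving towards the common Slater point, we find $y_0\in X(P_2)$ with $\|y_0-x\|=O(r)$. By compactness, there is $y\in X_E(P_2)$ with $C^2y\le C^2y_0$. For this $y$, the right-hand side of (8) is $O(r)$. Exchanging $P_1$ and $P_2$ gives (7). $\square$

## 4 Random perturbations of the right-hand side

In this section $0<s<2$, $T=[0,1]^d$, and $a$ and $b$ are fixed functions of class $\mathcal C^s$.

Let $\mathcal Q_m$ be the family of closed dyadic cubes of side $2^{-m}$ in $T$. By translating and rescaling a fixed smooth bump, we associate with each $Q\in\mathcal Q_m$ a function $\phi_Q$ which equals $1$ on $Q$ and vanishes on the cubes of $\mathcal Q_m$ disjoint from $Q$. Define

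$$\beta:=\xi_0+\sum_{m\ge1}m^{-2}2^{-ms}\sum_{Q\in\mathcal Q_m}\xi_Q\,\phi_Q,\tag{9}$$

where $\xi_0$ and the $\xi_Q$ are independent and uniformly distributed on $[-1,1]$. The supports at each level have bounded overlap, so the $m$-th term has $\mathcal C^s$ norm $O(m^{-2})$. Thus $\beta$ is a random element of $\mathcal C^s$ with compactly supported law.

Throughout the section, $X$, $T(x)$ and $u_x$ refer to the system $\{a_t'x\ge b_t+\beta(t),\ t\in T\}$.

### 4.1 The active indices

We first show that, while $x$ ranges over a set of diameter $\eta$, the active gradients stay in a bounded number of much smaller sets. The argument applies the idea of the isolation lemma [13] at several scales.

**Lemma 7** *Let $\max\{s-1,0\}<\alpha<1$ and $R\in\mathbb N$. There are integers $L$ and $N$ such that, almost surely, the following holds for all large $\ell$, with $\eta:=2^{-L\ell}$. For each set $S\subset\{x\in X:\|x\|\le R\}$ of diameter at most $\eta$, the set $\{a_t:t\in T(x),\ x\in S\}$ is covered by $N$ balls of radius $O(\eta^{1/\alpha})$.*

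**Proof:** Put $\sigma:=\min\{s,1\}$. Then $a$ is Hölder with exponent $\sigma$, and $\alpha\sigma>s-\sigma$. So we can choose positive integers $J$, $L$ and $K$ with

$$J(s-\sigma)+d+2\le L\le\alpha\sigma J,\qquad K:=Ln+Jd+d+2.$$

The constants below do not depend on $\ell$ or $S$. Fix an $\eta$-net of the ball of radius $R$ with $O(\eta^{-n})$ points. For $1\le i\le J$, let $\omega_i$ be $2\eta$ times the largest oscillation of $a$ on a cube of $\mathcal Q_{(i-1)\ell}$. Then $\omega_i=O(\eta\,2^{-(i-1)\ell\sigma})$.

A *tie* consists of a net point $x_0$, an integer $i\le J$, and $K$ pairwise disjoint cubes $Q_1,\dots,Q_K\in\mathcal Q_{i\ell}$, contained in one cube of $\mathcal Q_{(i-1)\ell}$, such that the numbers $\min_{Q_j}u_{x_0}$ differ from each other by at most $\omega_i$.

Fix $x_0$, $i$ and the cubes, and condition on all the variables in (9) except $\xi_{Q_1},\dots,\xi_{Q_K}$. The $K$ minima are then independent, each uniformly distributed on an interval of length $2(i\ell)^{-2}2^{-i\ell s}$. We have

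$$\omega_i\,(i\ell)^22^{i\ell s}=O\big(\ell^22^{-\ell(L-\sigma-i(s-\sigma))}\big)=O\big(\ell^22^{-\ell(d+1)}\big),$$

and the probability of this particular tie is at most the $(K-1)$-th power of that quantity. There are $O(2^{\ell(Ln+Jd+dK)})$ choices of $x_0$, $i$ and the cubes. So the probability that some tie occurs is

$$O\big(\ell^{2K}2^{\ell(Ln+Jd+d+1-K)}\big)=O(\ell^{2K}2^{-\ell}).$$

By the Borel-Cantelli lemma, almost surely there are no ties for large $\ell$.

Take such an $\ell$ and a set $S$ as in the statement. Let $x_0$ be a net point within $2\eta$ of every point of $S$, and put $Z:=\bigcup_{x\in S}T(x)$. Suppose that $Q\in\mathcal Q_{(i-1)\ell}$ contains an index $\bar t\in T(x)$ with $x\in S$. Since $u_x\ge0$ and $u_x(\bar t)=0$, every $t\in Q$ satisfies

$$u_{x_0}(t)\ge a_t'(x_0-x)\ge a_{\bar t}'(x_0-x)-\omega_i=u_{x_0}(\bar t)-\omega_i.$$

Hence the minima of $u_{x_0}$ on those subcubes of $Q$ in $\mathcal Q_{i\ell}$ which meet $Z$ differ by at most $\omega_i$. Now $\mathcal Q_{i\ell}$ splits into $2^d$ families of pairwise disjoint cubes. As there are no ties, fewer than $2^dK$ subcubes of $Q$ meet $Z$.

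By induction on $i$, at most $N:=(2^dK)^J$ cubes of $\mathcal Q_{J\ell}$ meet $Z$. On each of them the oscillation of $a$ is $O(2^{-J\ell\sigma})=O(\eta^{1/\alpha})$. $\square$

### 4.2 The degenerate cost vectors

For $0\le q<n$, let $D_q(R)$ be the set of vectors $c=\sum_j\mu_ja_{t_j}$ such that the sum has at most $q$ terms, $\mu\ge0$, $\sum_j\mu_j\le R$, and all the $t_j$ are active at one point $x\in X$ with $\|x\|\le R$.

**Lemma 8** *Let $\max\{s-1,0\}<\alpha<1$. Almost surely, along a sequence $\rho\to0$, the set $D_q(R)$ is covered by $O(\rho^{-q-\alpha(n-q)})$ balls of radius $\rho$.*

**Proof:** We use Minty's parametrization [11]. Let $(x,c)$ and $(\tilde x,\tilde c)$ be two pairs as in the definition of $D_q(R)$. The points $x$ and $\tilde x$ minimize $c$ and $\tilde c$ on $X$, respectively. Hence $(c-\tilde c)'(x-\tilde x)\le0$, and so

$$\|x-\tilde x\|^2+\|c-\tilde c\|^2\le\|(x-c)-(\tilde x-\tilde c)\|^2.$$

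The vectors $x-c$ form a bounded subset of $\mathbb R^n$. We can therefore split the pairs into $O(\eta^{-n})$ classes, in each of which both $x$ and $c$ range over sets of diameter at most $\eta$.

Take $\eta$ as in Lemma 7, and put $\rho:=\eta^{1/\alpha}\le\eta$. In a given class, each $c$ lies within $O(\rho)$ of a subspace spanned by at most $q$ of the centers of the $N$ balls. There are $O(1)$ such subspaces. So the vectors $c$ of the class are covered by $O((\eta/\rho)^q)$ balls of radius $\rho$. The total is $O(\eta^{q-n}\rho^{-q})$. $\square$

For a non-empty set $I\subset\{1,\dots,p\}$ with $|I|\le n$, put

$$W_I(R):=\{\lambda\in\Delta:\ \lambda_i=0\text{ for }i\notin I,\ \ C'\lambda\in D_{n-|I|}(R)\}.$$

The weight of any KKT relation of length at most $n$ belongs to one of these sets, with $I$ equal to its support.

**Proposition 9** *Almost surely, the following holds for Lebesgue almost every $C$ and for all $I$ and $R$. If $(s-1)|I|<1$, then $W_I(R)=\emptyset$. Otherwise, $\dim_HW_I(R)\le(s-1)|I|-1$.*

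**Proof:** Fix $I$, $R$ and $\alpha$, and put $k:=|I|$. Fix $\beta$ for which Lemma 8 holds with $q=n-k$. Let $C$ be uniformly distributed on an arbitrary bounded cube of matrices.

Take a $\rho$-net, with $O(\rho^{1-k})$ points, of the face of $\Delta$ determined by $I$. Each net point $\lambda$ has a component at least $1/k$, so the density of $C'\lambda$ in $\mathbb R^n$ is bounded independently of $\lambda$. If $\lambda$ is within $\rho$ of $W_I(R)$, then $C'\lambda$ is within $O(\rho)$ of $D_{n-k}(R)$. By Lemma 8, the number $Y_\rho$ of such net points has expectation

$$O\big(\rho^{1-k}\cdot\rho^n\cdot\rho^{-(n-k)-\alpha k}\big)=O(\rho^{1-\alpha k}).$$

Fatou's lemma gives $\liminf\rho^{\alpha k-1}Y_\rho<\infty$ for almost every $C$. If $\alpha k<1$, some $Y_\rho$ vanishes and $W_I(R)$ is empty. Otherwise, $\dim_HW_I(R)\le\alpha k-1$. It remains to let $\alpha$ decrease to $\max\{s-1,0\}$ along a sequence. $\square$

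## 5 Generic properties in continuous and Hölder VSIO

**Theorem 10** *Let $1\le k\le p$ and $0\le s<1+1/k$. Then $\mathcal G_k\cap\Pi_s$ is a dense $G_\delta$ subset of $\Pi_s$, and it is prevalent if $s>0$. Moreover, $\mathcal G_k\cap\Pi_s^*$ is open and dense in $\Pi_s^*$.*

**Proof:** The $\mathcal C^s$ norm dominates the uniform norm. By Lemma 5, we only have to prove prevalence for $s>0$ and density for $s=0$.

Let $s>0$ and $(a,b,C)\in\Pi_s$. Consider $(a,b+\beta,C+C_1)$, where $C_1$ is independent of $\beta$ and uniformly distributed on the unit cube of matrices. By Proposition 9, this problem satisfies $(N_k)$ almost surely; Fubini's theorem applies because the sets $\mathcal F_k(R)$ are closed. Now fix all the variables in (9) except $\xi_0$. If the system is consistent for one value of $\xi_0$, it satisfies SCQ for all smaller values. So at most one value gives a consistent system without SCQ. This proves prevalence.

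Let $s=0$. By (6) and Baire's theorem, it suffices to show that $\mathcal F_0(R)$ and $\mathcal F_k(R)$ have empty interior. For $\mathcal F_0(R)$, subtract a small positive constant from $b$.

For $\mathcal F_k(R)$, take $(a,b,C)\in\Pi_0$ and $\varepsilon>0$. Choose a finite set $S\subset T$ such that for each $t\in T$ there is $\bar t\in S$ with

$$R\|a_t-a_{\bar t}\|+|b_t-b_{\bar t}|<\varepsilon.$$

After an arbitrarily small change of $C$, we may assume that any $r\le n$ rows of $C$ are linearly independent modulo the span of any $n-r$ or fewer vectors of $a(S)$. Put

$$b^m_t:=b_t-\varepsilon\min\{1,\ m\operatorname{dist}(a_t,a(S))\}.$$

Let $x$ be feasible for $(a,b^m)$, with $\|x\|\le R$. If $\operatorname{dist}(a_t,a(S))\ge1/m$, then

$$a_t'x-b_t^m=a_t'x-b_t+\varepsilon>a_{\bar t}'x-b_{\bar t}\ge0.$$

So every active gradient at $x$ is within $1/m$ of $a(S)$. If $(a,b^m,C)\in\mathcal F_k(R)$ for all $m$, a limit of the corresponding relations contradicts the choice of $C$. Since $\|b^m-b\|_0\le\varepsilon$, the proof is complete. $\square$

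**Corollary 11** *(i) Let $0\le s<p/(p-1)$. For a generic $P\in\Pi_s$ and every $x\in X$, the following are equivalent: $x\in X_{wE}$; $x\in X_E$; $x\in X_{pE}$; there is a KKT relation at $x$ with $\lambda>0$. On an open dense subset of $\Pi_s^*$, the weights can be taken uniformly positive, as in Proposition 6(i).*

*(ii) Let $0\le s<(p+1)/p$. For a generic $P\in\Pi_s$, we have $X_{wE}=X_E=X_{pE}=X_{sE}$. Each problem in an open dense subset of $\Pi_s^*$ has a neighborhood in $\Pi_0$ on which (7) holds.*

*For $s>0$, both generic sets are prevalent.*

**Proof:** Combine Theorem 10, for $k=p-1$ and $k=p$, with Lemma 1 and Propositions 3 and 6. $\square$

The next result limits the size of the gap above the first threshold.

**Theorem 12** *Let $p/(p-1)\le s<2$. For all $P$ in a prevalent dense $G_\delta$ subset of $\Pi_s$,*

$$\dim_HW(P)\le(s-1)(p-1)-1.$$

**Proof:** Denote the right-hand side by $\gamma$. Let $\mathcal G$ be the set of problems in $\Pi_s$ which are inconsistent or satisfy SCQ, and for which $\dim_HW_I(R)\le\gamma$ for all $R$ and all $I$ with $|I|\le\min\{p-1,n\}$. Here $W_I(R)$ is formed with the problem's own data.

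By the limit argument of Lemma 5, $W_I(R)$ is compact and depends upper semicontinuously on the problem. So, for each $m$, the existence of a finite open cover $\{V_j\}$ of $W_I(R)$ with $\sum_j(\operatorname{diam}V_j)^{\gamma+1/m}<1/m$ is an open condition. Thus $\mathcal G$ is a $G_\delta$ set. It is prevalent by Proposition 9, as in the proof of Theorem 10.

Let $P\in\mathcal G$, let $x\in X_{wE}\setminus X_{pE}$, and let $\lambda$ be an extreme point of $\Lambda(x)$. By Lemma 2(i), $\lambda$ is the weight of a basic KKT relation at $x$. This relation has order at most $p-1$ by Lemma 1, and length at most $n$ by Lemma 2(ii). Hence $W(P)$ is covered by the countably many sets $W_I(R)$ above. $\square$

## 6 Optimality of the thresholds

In this section $k\ge1$, and either $s>1+1/k$, or $k=1$ and $s=2$. We put $\alpha:=\min\{s-1,1\}$ and fix a real number $\gamma<\alpha k-1$. Dots denote derivatives.

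### 6.1 A persistent family of contacts

We construct a set of indices which remain active under all small $\mathcal C^s$ perturbations, and whose $k$-th Cartesian power cannot be avoided by a perturbed hypersurface. The second property is an elementary relative of the stable intersections of Cantor sets studied in [12].

**Lemma 13** *There are a compact set $E\subset[-\frac12,\frac12]$, a number $\delta>0$ and a function $h\ge0$ of class $\mathcal C^s$ on $[-1,1]$ such that:*

*(i) $h(\tilde\tau)-h(\tau)-\dot h(\tau)(\tilde\tau-\tau)\ge\frac12|\tilde\tau-\tau|^{1+\alpha}$ for all $\tau\in E$ and $\tilde\tau\in[-1,1]$.*

*(ii) If $g\in\mathcal C^1([-1,1]^k)$, $|g(0)|\le\delta$, and all the partial derivatives of $g$ lie in $[\frac12,\frac32]$, then $\{\tau\in E^k:g(\tau)=0\}$ is non-empty and has Hausdorff dimension at least $\gamma$.*

**Proof:** If $\alpha<1$, choose a rational $\theta=j/M$ with $1/k\le\theta<\alpha$ and $k\theta-1>\gamma$. If $\alpha=1$, take $\theta=j=M=1$. Choose sets $S_1,\dots,S_k$ which cover $\mathbb Z$, each a union of $j$ residue classes modulo $M$. For a large integer $B\ge17k$, put

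$$E_l:=\Big\{\sum_{m\in S_l,\ m\ge2}\nu_mB^{-m}:\ \nu_m\in\mathbb Z,\ |\nu_m|\le4kB\Big\},\qquad E:=\bigcup_{l=1}^kE_l,\qquad\delta:=\frac1B.$$

In each series, the terms after position $m$ add up to at most $8kB^{-m}$ in absolute value. In particular, $E\subset[-\frac12,\frac12]$.

(ii) Starting from $\tau=0$, we choose the digits at positions $m=2,3,\dots$ so that $|g|\le B^{-m}$ after step $m$. At step $m$, reserve one of the coordinates $l$ with $m\in S_l$. In each of the other such coordinates, choose the digit freely among the multiples of $17k$ in $[0,B]$. After these choices, $|g|\le2kB^{1-m}$.

As the reserved digit runs from $0$ to $\pm4kB$, the value of $g$ moves by at least $2kB^{1-m}$ in the corresponding direction, in steps of size at most $\frac32B^{-m}$. So some digit gives $|g|\le B^{-m}$, and we take the smallest one. The limit is a zero of $g$ in $E^k$.

If two sequences of free digits first differ at step $m$, their limits are at distance at least $(17k-16k)B^{-m}$. Any $M$ consecutive steps contain $kj-M$ free digits, each with at least $B/(17k)$ possible values. By the mass distribution principle [4, Section 4.1], the limits form a set of dimension at least

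$$(k\theta-1)\frac{\log(B/(17k))}{\log B},$$

which exceeds $\gamma$ for large $B$.

(i) If $\alpha=1$, take $h(\tau)=\tau^2/2$. Otherwise, take $B$ so large that

$$\omega:=\theta\,\frac{\log(8kB+1)}{\log B}<\alpha.$$

The partial sums up to position $m$ are multiples of $B^{-m}$. So the points of $E$ in an interval of length $B^{-m}$ arise from $O(1)$ such sums. Each sum has $O(B^{\omega(\tilde m-m)})$ continuations up to position $\tilde m>m$. It follows that, for an interval $V$ of length $r\le2$ and for $0<\varepsilon\le r$, the set $\{\tau\in V:\operatorname{dist}(\tau,E)\le\varepsilon\}$ has measure $O(\varepsilon(r/\varepsilon)^\omega)$. Summing over $\varepsilon=2^{-i}r$, we get

$$\int_V\operatorname{dist}(\tau,E)^{\alpha-1}\,d\tau=O(r^\alpha).$$

Define $h$ by $h(0)=\dot h(0)=0$ and $\ddot h=\operatorname{dist}(\cdot,E)^{\alpha-1}$ almost everywhere, with $\dot h$ absolutely continuous. Then $h$ is convex, nonnegative and of class $\mathcal C^{1+\alpha}=\mathcal C^s$. For $\tau\in E$ we have $\ddot h(\tilde\tau)\ge|\tilde\tau-\tau|^{\alpha-1}$, and two integrations give (i). $\square$

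We now define the reference data. Let $n=2k$, and write $x=(y,z)$ with $y,z\in\mathbb R^k$. After an affine change of the index, we may replace $[0,1]$ by $T=[1,3k+2]$. On the intervals $T_l:=[3l-1,3l+1]$, $l=1,\dots,k$, put

$$a_{3l+\tau}:=(-\tau e_l,\ e_l),\qquad b_{3l+\tau}:=-h(\tau),\qquad|\tau|\le1.$$

From now on $\tau$ denotes a vector in $[-1,1]^k$, and $t_l:=3l+\tau_l$. For $\tau\in E^k$, let $x^0(\tau)$ be the point with $y_l=\dot h(\tau_l)$ and $z_l=\tau_l\dot h(\tau_l)-h(\tau_l)$. By Lemma 13(i), its slack at $t\in T_l$ is at least $\frac12|t-t_l|^{1+\alpha}$. The slack of $\hat x:=(0_k,1_k)$ is positive on every $T_l$.

Extend $a$ smoothly to $T$ so that $0_n$ is interior to the convex hull of $a(T)$, and extend $b$ to a function of class $\mathcal C^s$. Then subtract from $b$ a large multiple of a smooth nonnegative function which vanishes exactly on $\bigcup_lT_l$. By compactness, this makes the slacks of $\hat x$ and of all the points $x^0(\tau)$ uniformly positive outside the interiors of the $T_l$. The resulting system satisfies SCQ and has a bounded feasible set. Finally, put

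$$c_i:=(4\cdot1_k-4k\,e_i,\ 1_k),\quad i=1,\dots,k,\qquad c_{k+1}:=\big(\tfrac1k1_k,\ 0_k\big).$$

For these data and for nearby ones, we consider the square linear system

$$\sum_{i=1}^k\lambda_ic_i=\sum_{l=1}^k\mu_la_{t_l}+g\,c_{k+1},\qquad\sum_{i=1}^k\lambda_i=1,\tag{10}$$

in the unknowns $(\lambda,\mu,g)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$.

**Lemma 14** *For all data $(a,b,c_1,\dots,c_{k+1})$ close enough to the reference data in the $\mathcal C^s$ norm, the following statements hold.*

*(i) For each $\tau\in[-1,1]^k$, system (10) is nonsingular, and its solution satisfies $\lambda(\tau)>0$ and $\mu(\tau)>0$. The set $Z:=\{\tau\in E^k:g(\tau)=0\}$ is non-empty, and $\dim_H\lambda(Z)\ge\gamma$.*

*(ii) For each $\tau\in E^k$, there is a unique point $x=x(\tau)$ such that $u_x(t_l)=\dot u_x(t_l)=0$ for all $l$. It is feasible, $T(x)=\{t_1,\dots,t_k\}$, and*

$$u_x(t)\ge\tfrac14|t-t_l|^{1+\alpha}\quad\text{for }t\in T_l.\tag{11}$$

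**Proof:** (i) For the reference data, the unique solution of (10) is

$$\mu=1_k,\qquad g=\sum_l\tau_l,\qquad\lambda=\frac1k1_k+\frac1{4k}\Big(\tau-\frac gk1_k\Big)\ge\frac1{2k}1_k.$$

For nearby data the system is still nonsingular, and its solution is close to this one in the $\mathcal C^1$ norm, as a function of $\tau$. So $\lambda$ and $\mu$ are positive, and Lemma 13(ii) applies to $g$. Moreover, $\tau\mapsto(\lambda,g)$ is bi-Lipschitz, since it is $\mathcal C^1$-close to an injective affine map on a cube. Hence $\lambda$ is bi-Lipschitz on $Z$.

(ii) For the reference data, these $2k$ linear equations have the independent rows $(-\tau_le_l,e_l)$ and $(-e_l,0_k)$, and their solution is $x^0(\tau)$. For nearby data they have a unique solution $x(\tau)$, uniformly close to $x^0(\tau)$.

Consider the difference between the new slack function of $x(\tau)$ and the reference slack function of $x^0(\tau)$. It is uniformly small in the $\mathcal C^s$ norm, and it vanishes at each $t_l$ together with its derivative. Its absolute value on $T_l$ is therefore at most $\frac14|t-t_l|^{1+\alpha}$, which gives (11). Outside the interiors of the $T_l$, the slack remains positive. $\square$

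### 6.2 Persistent improper points

**Theorem 15** *Let $s>p/(p-1)$ or $s=p=2$, and let $\gamma<\min\{s-1,1\}(p-1)-1$. For $T=[0,1]$ and $n=2(p-1)$, there is a non-empty open subset of $\Pi_s^*$ on which*

$$X_{sE}\setminus X_{pE}\ne\emptyset\qquad\text{and}\qquad\dim_HW(P)\ge\gamma.$$

*In particular, $X_E\ne X_{pE}$ on this set.*

**Proof:** Take $k=p-1$ and data as in Lemma 14, with objectives $c_1,\dots,c_{k+1}$. By Lemma 5, we may assume that they lie in $\Pi_s^*$. Let $\tau\in Z$, $x=x(\tau)$, $\lambda=\lambda(\tau)$ and $\mu=\mu(\tau)$.

Suppose that $\tilde x\in X$ and $C\tilde x\le Cx$. By (10) with $g=0$,

$$\sum_l\mu_lu_{\tilde x}(t_l)=\sum_{i\le k}\lambda_ic_i'(\tilde x-x)\le0.$$

So the nonnegative function $u_{\tilde x}$ vanishes at the interior points $t_l$, and its derivative vanishes there too. By Lemma 14(ii), $\tilde x=x$. Thus $x\in X_{sE}$.

Let $\tilde\lambda\in\Lambda(x)$. By Lemma 1, $C'\tilde\lambda=\sum_l\tilde\mu_la_{t_l}$ for some $\tilde\mu$. Then $(\tilde\lambda_1,\dots,\tilde\lambda_k,\tilde\mu,-\tilde\lambda_p)$ solves the first equation of (10). Since (10) is nonsingular, the solutions of that equation are the multiples of $(\lambda,\mu,0)$. Hence $\Lambda(x)=\{(\lambda,0)\}$. It follows that $x\notin X_{pE}$ and that $\lambda(Z)\times\{0\}\subset W(P)$. $\square$

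### 6.3 Persistent failure of the Lipschitz property

**Theorem 16** *Let $s>(p+1)/p$. For $T=[0,1]$ and $n=2p$, there is a non-empty open subset of $\Pi_s^*$ with the following property. For each $P$ in it, there are problems $P_r\in\Pi_0\setminus\{P\}$, which differ from $P$ only in $b$, such that*

$$\|P_r-P\|_0\to0\qquad\text{and}\qquad\frac{d_H\big(X_E(P_r),X_E(P)\big)}{\|P_r-P\|_0}\to\infty\qquad\text{as }r\to0^+.$$

**Proof:** Take $k=p$ and data as in Lemma 14, lying in $\Pi_s^*$. The objectives are $c_1,\dots,c_k$, which are linearly independent near the reference data. The vector $c_{k+1}$ is only auxiliary. Let $\tau\in Z$ and $x=x(\tau)$.

The $2k+1$ vectors in (10) span $\mathbb R^n$, and their only dependence does not involve $c_{k+1}$. So there is a unique $v$ such that

$$c_i'v=0\quad(i\le k),\qquad a_{t_l}'v=0\quad(l\le k),\qquad c_{k+1}'v=1.$$

The matrix of these equations has a uniformly bounded left inverse. Near the reference data, $\sum_l\tau_l$ is close to $g(\tau)=0$, so $(1_k,\tau)$ nearly solves the equations. Thus $v$ is close to $(1_k,\tau)$, and $\dot a_t'v$ is close to $-1$ on each $T_l$. After shrinking the neighborhood, there is $\varepsilon>0$ such that

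$$\dot a_t'w<0\quad\text{for all }t\in\textstyle\bigcup_lT_l\text{ and }\|w-v\|\le\varepsilon.\tag{12}$$

We claim that, for small $r>0$, no point $\tilde x=x+rw$ with $\|w-v\|\le\varepsilon$ is weakly efficient for $P$. Suppose that $\tilde x$ is feasible. For small $r$, its active indices lie in $\bigcup_lT_l$. We have $u_{\tilde x}(t)=u_x(t)+ra_t'w$. So (12) gives $u_{\tilde x}(t)>u_{\tilde x}(t_l)\ge0$ for $t\in T_l$ with $t<t_l$. It also gives $\dot u_{\tilde x}(t_l)<0$, so $t_l$ is not active either.

Hence each active index in $T_l$ satisfies $t>t_l$, and then $a_t'v<0$ by (12). Multiplying a KKT relation at $\tilde x$ by $v$, we see that it has $q=0$. This contradicts the independence of the objectives. The claim follows, and it gives

$$\operatorname{dist}\big(x+rv,\ X_E(P)\big)\ge\varepsilon r.\tag{13}$$

Let $P_r$ have right-hand side $b^r_t:=\min\{b_t,\ a_t'(x+rv)\}$. The point $x+rv$ is feasible for $P_r$, and $t_1,\dots,t_k$ are active at it. So (10) is a KKT relation at $x+rv$ with positive weight, and $x+rv\in X_E(P_r)$. Finally, $|a_t'v|=O(|t-t_l|)$ on $T_l$. For small $r$, (11) therefore gives

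$$\|P_r-P\|_0\le\max_{\zeta\ge0}\Big(O(r)\,\zeta-\tfrac14\zeta^{1+\alpha}\Big)=O(r^{1+1/\alpha}).$$

Together with (13), this proves the statement. $\square$

**Remark 17** The generic equality $X_E=X_{pE}$ is not explained by polyhedrality. Let $1<s<p/(p-1)$ and choose $k>1/(s-1)$. The constraint systems of Lemma 14 form an open set, and each of them has an improper efficient point for $k+1$ suitable objectives. By Isermann's theorem, none of their feasible sets is polyhedral. Nevertheless, by Corollary 11, $X_{wE}=X_{pE}$ holds on an open dense subset of the problems with these constraints and $p$ objectives.
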